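\documentclass{article}

\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\sfd}{\,\mathsf{d}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Pseudo Log-Likelihood without the Graph:\\ The Optimal Regret Exponent of Generalized Linear Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo log-likelihood estimation is the basis of the algorithms for combinatorial causal bandits on binary generalized linear models. When the causal graph is unknown, the existing $\sqrt T$ guarantee needs a lower bound on the smallest edge weight and a non-degeneracy condition on the variables. We remove both conditions. For $n$ variables and links with a bounded second derivative, a new concave pseudo log-likelihood gives regret $\tilde O(\mathrm{poly}(n)\sqrt T)$ with no search over graphs. More generally, for links of smoothness $s\in[1,2]$, the best exponent of $T$ attainable with a factor polynomial in $n$ is exactly $2/(2+s)$. With a known graph, $\sqrt T$ is attainable for every $s$. We also give counterexamples showing that the $\sqrt T$ bound fails if single-variable interventions are unavailable or if one variable is hidden.
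\end{abstract}

\section{Problem Description}
\label{sec.problem}

The algorithms in \citep{li2017,zhang2022,xiong2023,fengchen2023,feng2023} fit a generalized linear model with link $\mu$ by maximizing a pseudo log-likelihood with gradient $\sum_i(y_i-\mu(x_i^\intercal\theta))x_i$. \citet{feng2024} observed that the maximizer need not exist, and they repaired this by changing the tails of $\mu$. Three of the five papers concern causal bandits \citep{lattimore2016}, where the method meets a second obstacle. It regresses each variable on its causes, so it has to know which variables those are. We determine how the regret grows without this knowledge.

We use the binary generalized linear model (BGLM) of \citet{fengchen2023}. There are $n\ge2$ binary variables $X_1,\dots,X_n$, and the reward $Y=X_n$ has no children. For $x\in\{0,1\}^n$, write $\xb=(1,x_1,\dots,x_{n-1})$. Node $v$ has an unknown parameter $\theta_v^*=(\theta^*_{v0},\dots,\theta^*_{v,n-1})$ with $\theta^*_{vu}\ge0$ for $u\ge1$. The graph with edges $\{u\to v:\theta^*_{vu}>0\}$ is acyclic and unknown. The variables are drawn in a topological order, with
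\[
\Pr(X_v=1\mid\text{earlier variables})=\mu_v(\bar X^\intercal\theta_v^*).
\]
The link $\mu_v:I_v\to[0,1]$ is a known, continuously differentiable function on a compact interval $I_v$, which contains $\xb^\intercal\theta_v^*$ for every $x$.

\begin{assumption}\label{asm.1}
For every $v$, $0<\kappa\le\mu_v'\le L$ on $I_v$.
\end{assumption}

\begin{assumption}[Smoothness $s$, with $1\le s\le2$]\label{asm.2}
For every $v$, $|\mu_v'(z)-\mu_v'(z')|\le M|z-z'|^{s-1}$ on $I_v$.
\end{assumption}

These constants are known, and we put $\lambda=\max\{L/\kappa,M/\kappa^s\}$. The case $s=2$ covers the links of the earlier papers, which have a bounded second derivative.\footnote{Those papers assume $\mu_v'\ge\kappa$ on an interval containing $0$ and all true arguments. One can take $I_v$ to be the component of $\{\mu_v'\ge\kappa\}$ containing $0$, intersected with $\mu_v^{-1}([0,1])$. Adding independent zero-mean noise to the conditional probabilities does not change the law of $X$.} For $s=1$, Assumption~\ref{asm.2} follows from Assumption~\ref{asm.1}.

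An action $a$ fixes the variables in a set $S_a\subseteq[n-1]$ to given binary values. It is \emph{atomic} if $|S_a|=1$. The standard action set is $\cA_K=\{a:|S_a|\le K\}$. In each of $T\ge2$ rounds, the learner chooses $a_t$ from a known action set $\cA$ and observes a fresh sample of all $n$ variables. With $\sigma(a)=\E[Y\mid a]$, the regret is
\[
R(T)=T\max_{a\in\cA}\sigma(a)-\E\sum_{t=1}^T\sigma(a_t).
\]
Since $\cA$ may be exponentially large, the goal is a bound polynomial in $n$.

For a known graph, \citet{fengchen2023} obtain regret $\tilde O(\mathrm{poly}(n)\sqrt T)$. They assume that each parent of a node takes both values with probability at least $\zeta>0$, given the other parents. The closest work to ours is \citep{feng2023}, where the graph is unknown and $\cA$ contains the atomic interventions. Its $\sqrt T$ bound uses a similar condition with $\zeta$. It also requires $T\gtrsim(\kappa\theta^*_{\min})^{-5}$, where $\theta^*_{\min}$ is the smallest edge weight, so that every edge can be oriented. Without this \emph{weight gap}, that paper obtains $\tilde O(T^{2/3})$, and only for linear links.

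Other results for unknown graphs treat atomic actions \citep{lu2021,konobeev2023}, sample complexity for additive rewards \citep{malek2023}, or linear models with soft interventions and a lower bound on causal effects \citep{yantajer2024}. The bounds of \citet{yan2024} allow nonlinear mechanisms but require the graph. For nonlinear BGLMs with an unknown graph, we know of no earlier bound that is sublinear in $T$, polynomial in $n$ and uniform over the weights.

We prove that
\[
R(T)=O\big(\lambda^4n^6\,T^{2/(2+s)}\log^3(nT)\big)
\]
is attainable whenever $\cA$ contains the atomic interventions, with no weight gap and no $\zeta$. The exponent of $T$ is optimal for every $s\in[1,2]$. Section~\ref{sec.counter} gives the lower bounds and Section~\ref{sec.solution} gives the algorithm.

\section{Counter-Examples}
\label{sec.counter}

In this section, we construct many models that differ in the directions of some weak edges. On all but one of the good actions, their laws agree up to an error of third order in the edge weight. The directions determine which action is exceptional. Only one node has a nonlinear link.

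\begin{theorem}\label{thm.lower}
Fix $s\in(1,2]$ and $K\ge2$, and let $n=2m+2$. Give one node the link $z+\frac14(\frac12-z)_+^s$ and all other nodes the identity link, all on $[0,1]$. Thus $\kappa=M=\frac12$, $L=1$ and $\lambda=2$. There are constants $c_K,C_K>0$, depending only on $K$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\cA=\cA_K$ and $C_Kn^4\le T\le\binom mK$, every algorithm has $R(T)\ge c_KT^{2/(2+s)}/n$ on some BGLM with these links.
\item[(b)] There is an action set $\cA\subset\cA_K$, containing no atomic intervention, such that if $n^6\le T\le\binom mK$, every algorithm has $R(T)\ge c_KT^{1-s/6}/n$ on some BGLM with these links.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The models.} The nodes are $Z_1,\dots,Z_m,U_1,\dots,U_m,W,Y$, and $W$ has the nonlinear link. Each $Z_j$ is $0$ unless it is intervened on. Let $0<\eta\le1/(100m)$ and put
\[
c_j=\tfrac14+\tfrac12Z_j,\quad u_j=U_j-c_j,\quad \Sigma=\tfrac12\Big(\sum_jZ_j-K\Big),\quad w=\tfrac12+\eta\big(\tfrac34K-\tfrac12\big),\quad \nu=w(1-w).
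\]
For $B\subseteq[m]$ with $|B|\in\{0,K\}$, the model $\cM_B$ has the following link arguments:
\begin{align*}
U_j\ (j\in B):&\quad c_j+\tfrac34\eta^2\Big(\Sigma+\sum_{i\in B,\,i<j}u_i\Big),
&W:&\quad w+\eta\Big(\Sigma+\sum_{j\in B}u_j\Big),\\
U_j\ (j\notin B):&\quad c_j+\frac{3\eta}{16\nu}(W-w),
&Y:&\quad \frac{1}{4m}\Big(W+2\sum_jZ_j\Big).
\end{align*}
All edge weights are nonnegative, because $\Sigma$ offsets the term $-Z_i/2$ in $u_i$. A topological order is $Z$, $(U_j)_{j\in B}$, $W$, $(U_j)_{j\notin B}$, $Y$. The arguments and conditional probabilities of $W$ and the $U_j$ lie in $[\frac18,\frac78]$.

\emph{The rewards.} For $|C|=K$, let $a_C$ be the action that sets $Z_j=1$ for $j\in C$. Call these actions \emph{regular}. Any other action in $\cA_K$ has $\sum_jZ_j\le K-1$, so it incurs regret at least $1/(4m)$ in every model.

Under $a_C$ we have $\Sigma=0$. In $\cM_\emptyset$, the argument of $W$ is then $w>\frac12$, where the link is the identity. In $\cM_B$ with $|B|=K$, the argument is
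\[
\tfrac12+\eta\Big(\sum_{j\in B}U_j+\tfrac12|B\setminus C|-\tfrac12\Big).
\]
Its mean is $w$, since $\E u_j=0$ for $j\in B$ by induction. It falls below $\frac12$ only when $C=B$ and $U_j=0$ for all $j\in B$, and then it equals $\frac12-\frac\eta2$. Hence $\E W=w$ for $C\ne B$, while $\E W\ge w+8^{-K}\eta^s/16$ for $C=B$. In $\cM_B$, every action other than $a_B$ therefore incurs regret at least
\[
\Delta=8^{-K}\eta^s/(64m).
\]

\emph{The information.} Fix a regular action, and take densities of $(U,W)$ with respect to the product law with means $c_j$ and $w$. A Bernoulli law with mean $c+t$ has density $1+t(x-c)/(c(1-c))$ with respect to the one with mean $c$. Also, $c_j(1-c_j)=3/16$ for both values of $Z_j$. Put $\rho=\eta(W-w)/\nu$. The density in $\cM_\emptyset$ is $\prod_j(1+\rho u_j)$. Under $a_C$ with $C\neq B$, the density in $\cM_B$ is
\[
\prod_{j\in B}\Big(1+4\eta^2u_j\sum_{i\in B,\,i<j}u_i\Big)\cdot\Big(1+\rho\sum_{j\in B}u_j\Big)\cdot\prod_{j\notin B}(1+\rho u_j).
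\]
We have $\rho^2=4\eta^2+O_K(\eta^3)$. After the common product over $j\notin B$ is cancelled, both densities equal
\[
1+\rho\sum_{j\in B}u_j+4\eta^2\sum_{i,j\in B,\,i<j}u_iu_j+O_K(\eta^3).
\]
The mechanism of $Y$ is the same in all models. So the likelihood ratio of one observation is $1+O_K(\eta^3)$ under $a_C$ with $C\ne B$. Under $a_B$, the nonlinear term changes it to $1+O_K(\eta^s)$. Under any other action it is $1+O_K(\eta)$, because the two likelihoods differ in at most $K+1$ factors, each by $O_K(\eta)$. A likelihood ratio that is uniformly $1+O(t)$ gives Kullback--Leibler divergence $O(t^2)$.

Let $T_B$ count the plays of $a_B$, and let $T'$ count the plays of actions that are not regular. Since $T\le\binom mK$, some $B$ of size $K$ has $\E_\emptyset T_B\le1$. By the chain rule, the laws of the whole history satisfy
\begin{equation}\label{eq.kl}
\mathrm{KL}(\cM_\emptyset\,\|\,\cM_B)=O_K\big(T\eta^6+\eta^{2s}+\eta^2\,\E_\emptyset T'\big).
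\end{equation}
If this divergence is at most $1/8$, Pinsker's inequality gives $\E_BT_B\le1+T/4\le T/2$. The regret on $\cM_B$ is then at least $\Delta T/2$.

For (a), take $\eta=T^{-1/(2+s)}\le T^{-1/4}$. For large $C_K$, we have $\eta\le1/(100m)$, and the first two terms of \eqref{eq.kl} contribute at most $1/16$. If the third contributes more than $1/16$, the regret on $\cM_\emptyset$ is at least $\E_\emptyset T'/(4m)=\Omega_K(\eta^{-2}/m)$. Otherwise the regret on $\cM_B$ is $\Omega_K(T\eta^s/m)$. Both $\eta^{-2}$ and $T\eta^s$ equal $T^{2/(2+s)}$.

For (b), let $\cA$ consist of the regular actions, so that $T'=0$. Take $\eta$ to be $T^{-1/6}$ times a sufficiently small constant depending on $K$.
\end{proof}

For $s=2$, part (b) shows that the exponent is at least $2/3$ without atomic interventions. Our second example concerns hidden variables, which \citet{fengchen2023} allow for linear links. With a smooth nonlinear link, one hidden variable can force linear regret for exponentially many rounds.

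\begin{proposition}\label{prop.hidden}
Let $2\le K\le m$ and $\cA=\cA_K$. There is a family of BGLMs on one known graph, with $m+1$ observed variables, one hidden variable, $s=2$ and $\lambda\le2$, on which every algorithm has worst-case regret at least $T/(128mK^3)$ for $T\le\frac12\binom mK$.
\end{proposition}

\begin{proof}
Let the $Z_j$ be as above. The graph has the edges $Z_j\to W$, $Z_j\to Y$ and $W\to Y$, and zero weights are allowed. The node $W$ is hidden and has link $z+(z-\frac12)_+^3$ on $[0,\frac23]$. For $|B|=K$, give it the argument $\sum_{j\in B}Z_j/(2K-1)$. Let $Y=1$ with probability $\frac1m\big(W+\sum_{j\notin B}Z_j/(2K-1)\big)$. Under any action, $Z$ is deterministic and
\[
\Pr(Y=1)=\frac{\sum_jZ_j}{m(2K-1)}+\frac{\mathbf 1\{\text{the action is }a_B\}}{m(4K-2)^3}.
\]
Until $a_B$ is played, the feedback does not depend on $B$. For uniformly random $B$, the learner therefore never plays $a_B$ with probability at least $1/2$. Each other action incurs regret at least $1/(64mK^3)$.
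\end{proof}

\section{The Solution}
\label{sec.solution}

In this section, $\cA$ is any action set containing the atomic interventions. Fix $\eps\in[1/T,1]$ and write $\iota=\log(nT)$. All constants in $O(\cdot)$ are absolute, sums over $x$ run over $\{0,1\}^n$, and $0/0=0$.

The algorithm has three steps. Up to factors polynomial in $n$, the first spends $1/\eps$ rounds to orient the edges of weight above $\sqrt\eps$. We keep every remaining pair as a possible weak edge in \emph{both} directions. The resulting graph has cycles, but each cycle contains two weak edges, so the cycles cause an error of order only $\eps$. The second step estimates each node separately by a concave program. Around this estimate, the rewards of all actions are linear in known features up to an error of order $\eps^{s/2}$. The third step runs a linear bandit algorithm on those features. Linearizing around a pilot estimate is the idea behind Le Cam's one-step estimator, and \citet{liu2023} use it for bandits. Here the pilot need not be close to $\theta^*$ in norm, and it need not define a probability distribution.

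\subsection*{Step 1: A convex parameter set}

Put $\xi=\sqrt\eps/(2n)$ and $\alpha=\xi/(2n\lambda)$. Play each atomic intervention $\lceil2\alpha^{-2}\log(2n^2T)\rceil$ times. This takes $O(\lambda^2n^5\iota/\eps)$ rounds. For $u<n$ and $v\ne u$, let $\hat G_{vu}$ be the empirical version of
\[
G_{vu}=\E[X_v\mid do(X_u=1)]-\E[X_v\mid do(X_u=0)].
\]
Declare $u\prec v$ if $\hat G_{vu}>\alpha$, and take the transitive closure. This test is taken from \citet{feng2023}. Let $\cB_v$ be the polytope of all $\theta_v\in\R^n$ such that $\theta_{v0}\in I_v$, $\sum_{u\ge0}\theta_{vu}\in I_v$, and, for $u\ge1$,
\[
\theta_{vu}\ge0,\qquad \theta_{vu}=0\ \text{ if }u=v\text{ or }v\prec u,\qquad \theta_{vu}\le2\alpha/\kappa\ \text{ if }u\not\prec v.
\]
Let $\cB=\prod_v\cB_v$. Since $I_v$ has length at most $1/\kappa$, the $\ell_1$ diameter of $\cB_v$ is at most $3/\kappa$.

\begin{lemma}\label{lem.box}
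With probability at least $1-1/T$, the relation $\prec$ is a strict partial order and $\theta^*\in\cB$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|\hat G_{vu}-G_{vu}|\le\alpha$ for all pairs with this probability. Since $G_{vu}=0$ unless $u$ is an ancestor of $v$, the relation $\prec$ is contained in the true ancestor relation. So it is a strict partial order, and $v\prec u$ implies $\theta^*_{vu}=0$.

Now couple the two interventions on $X_u$ by using the same uniform random number at each node. The weights are nonnegative, so the sample with $X_u=1$ dominates the other in every coordinate. Hence $G_{vu}\ge\kappa\theta^*_{vu}$. If $u\not\prec v$, then $G_{vu}\le2\alpha$, which gives the last constraint.
\end{proof}

From now on we condition on this event. If $\prec$ has a cycle, the algorithm plays arbitrarily.

Call $k:\{0,1\}^n\to[0,1]$ \emph{admissible at $v$} if it has two properties:
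\begin{itemize}
\item it does not depend on $x_v$ or on any $x_u$ with $v\prec u$;
\item $|k(x)-k(x')|\le\xi$ whenever $x$ and $x'$ agree on $\{u:u\prec v\}$.
\end{itemize}
Constants in $[0,1]$ are admissible. So is $\mu_v(\xb^\intercal\theta_v)$ for $\theta_v\in\cB_v$, because $2nL\alpha/\kappa\le\xi$. Given an admissible $k_v$ at each node, define
\[
p_v(x)=1-x_v+(2x_v-1)k_v(x),\qquad P=\prod_vp_v,\qquad R_v=\prod_{u\ne v}p_u.
\]
For $\theta\in\cB$ and an action $a$, we write $P^{\theta,a}$ and $R_v^{\theta,a}$ when $k_v=\mu_v(\xb^\intercal\theta_v)$ for $v\notin S_a$ and $k_v$ is the assigned constant for $v\in S_a$. Thus $P^{\theta^*,a}$ is the true law under $a$. For other $\theta$ the dependence may be cyclic, and $P^{\theta,a}$ need not have mass one.

\begin{lemma}\label{lem.mass}
For any admissible $k_1,\dots,k_n$, the following hold.
\begin{enumerate}
\item[(i)] $|\sum_xP(x)-1|\le\eps$.
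\item[(ii)] $|\sum_xR_v(x)(2x_v-1)k(x)|\le2\eps$ for every $k$ admissible at $v$.
\item[(iii)] If $|\psi|\le1$, then $\sum_xP(x)\psi(x)$ can be estimated within $2\eps$, with probability $1-\delta$, from $\mathrm{poly}(n,1/\eps,\log(1/\delta))$ evaluations of $\psi$ and the $k_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $k_v^0$ from $k_v$ by setting to zero every input $x_u$ with $u\not\prec v$. Let $p_v^0$ be the corresponding factor, so that $|p_v-p_v^0|\le\xi$. The product $P^0=\prod_vp_v^0$ is the law of a Bayesian network on the acyclic graph $\prec$. The product $P^v=p_v\prod_{u\ne v}p_u^0$ is also the law of a Bayesian network. Indeed, a simple cycle in its graph would consist of an edge $u\to v$ and a $\prec$-path from $v$ to $u$, but $k_v$ does not depend on such an $x_u$.

Expand
\[
P=\sum_{J\subseteq[n]}\ \prod_{v\in J}(p_v-p_v^0)\prod_{v\notin J}p_v^0.
\]
For each value of $(x_v)_{v\in J}$, the last product sums to one over the other coordinates. So the term for $J$ has $\ell_1$ norm at most $(2\xi)^{|J|}$. Since $2n\xi\le1$, summing over $|J|\ge2$ gives
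\begin{equation}\label{eq.mass}
\Big\|P-P^0-\sum_v(P^v-P^0)\Big\|_1\le(1+2\xi)^n-1-2n\xi\le(2n\xi)^2=\eps.
\end{equation}
This proves (i). The sum in (ii) is the mass of the product with $k$ at node $v$ minus the mass of the product with $0$ at node $v$, so (ii) follows from (i). For (iii), estimate the mean of $\psi$ under each of $P^0,\dots,P^n$ within $\eps/(2n)$ by sampling, and use \eqref{eq.mass}.
\end{proof}

Note that $R_v$ is the sum of the two products with constants $0$ and $1$ at node $v$. Its mass is therefore at most $4$, and exactly $2$ for the true model.

The next lemma is a first-order expansion that needs neither a common topological order nor a lower bound on the probabilities. Fix $a$ and $\theta,\theta'\in\cB$. Let $p_v,P,R_v$ belong to $(\theta,a)$, and let $q_v,Q$ be the factors and product for $(\theta',a)$. Define
\[
\Delta_v=q_v-p_v,\qquad D=\sum_vR_v\Delta_v,\qquad \phi=\sum_v\frac{R_v\Delta_v^2}{p_v+|\Delta_v|},\qquad \Phi_a(\theta,\theta')=\sum_x\phi(x).
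\]

\begin{lemma}\label{lem.expand}
With $\Phi=\Phi_a(\theta,\theta')$,
\[
\|Q-P-D\|_1\le8n\Phi+4n\eps\qquad\text{and}\qquad\|(Q-2P)_+\|_1\le10n\Phi+4n\eps.
\]
\end{lemma}

\begin{proof}
We claim that at every $x$,
\begin{equation}\label{eq.pointwise}
P+D-Q\le4n\phi\qquad\text{and}\qquad D\le P+2n\phi.
\end{equation}
If $P(x)=0$, every $v$ with $R_v(x)>0$ has $p_v(x)=0$ and $\Delta_v(x)\ge0$. Then $D=\phi$, and both inequalities hold.

If $P(x)>0$, put $\rho_v=\Delta_v/p_v$ and $r=\sum_v|\rho_v|$. Then $Q=P\prod_v(1+\rho_v)$ and $D=P\sum_v\rho_v$. By Cauchy--Schwarz,
\[
\phi=P\sum_v\frac{\rho_v^2}{1+|\rho_v|}\ge\frac{Pr^2}{n+r}\ge\frac{P\min\{r,r^2\}}{2n}.
\]
For $r\le1$, we get $|Q-P-D|\le P(e^r-1-r)\le Pr^2\le2n\phi$ and $D\le P$. For $r>1$, we get $D\le Pr\le2n\phi$ and $P+D-Q\le2Pr\le4n\phi$. This proves \eqref{eq.pointwise}.

Each of $Q-P$ and $R_v\Delta_v$ is a difference of two admissible products. By Lemma~\ref{lem.mass}(i), $|\sum_x(Q-P-D)|\le2(n+1)\eps\le4n\eps$. Hence
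\[
\|Q-P-D\|_1=2\|(P+D-Q)_+\|_1+\sum_x(Q-P-D)\le8n\Phi+4n\eps.
\]
Finally, \eqref{eq.pointwise} gives $Q-2P\le|Q-P-D|+2n\phi$, which implies the second bound.
\end{proof}

\subsection*{Step 2: A variance-weighted pseudo log-likelihood}

The quantity $\Phi$ measures errors relative to probabilities that may be very small. We therefore need an estimator that is more accurate where the outcome is nearly deterministic. With $z_v=\min I_v$, define
\begin{equation}\label{eq.loss}
\ell_v(z,1)=\frac\kappa2\int_{z_v}^z\frac{\sfd z'}{\mu_v(z')+\eps},\qquad
\ell_v(z,0)=-\frac\kappa2\int_{z_v}^z\frac{\sfd z'}{1-\mu_v(z')+\eps}.
\end{equation}
Both derivatives decrease in $z$, so $\ell_v(\cdot,y)$ is concave for every increasing link. Ignoring $\eps$ and the constant factor, the derivative is the usual pseudo-score $y-\mu_v$ divided by the variance $\mu_v(1-\mu_v)$. It is the quasi-score of \citet{wedderburn1974} without the factor $\mu_v'$.

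Step 2 lasts $N=\lceil n/\eps\rceil$ rounds, numbered $t=1,\dots,N$, with actions $a_t$ and observations $X^t$. Put
\[
\beta=n\log(13N/\eps)+\log(nT)+4\eps N+1=O(n\iota).
\]
Starting from $\cC_{1,v}=\cB_v$, define
\[
H_{t,v}(\theta_v)=\sum_{i\le t:\,v\notin S_{a_i}}\ell_v\big((\bar X^i)^\intercal\theta_v,X_v^i\big),\qquad
\cC_{t+1,v}=\Big\{\theta_v\in\cC_{t,v}:H_{t,v}(\theta_v)\ge\max_{\cC_{t,v}}H_{t,v}-\beta\Big\}.
\]
These sets are nested, nonempty, compact and convex, so the maxima exist. Our proofs never use a vanishing gradient, and the difficulty found by \citet{feng2024} does not arise.

Let $p_v(x;\theta_v)$ be the factor $p_v(x)$ obtained from $k_v=\mu_v(\xb^\intercal\theta_v)$. For $v\notin S_{a_t}$, put
\[
h_{t,v}(\theta_v)=\sum_xR_v^{\theta^*,a_t}(x)\Big(\sqrt{p_v(x;\theta_v)+\eps}-\sqrt{p_v(x;\theta_v^*)+\eps}\Big)^2,
\]
and put $h_{t,v}=0$ otherwise. The next two lemmas hold for any rule that chooses $a_t$ from the past. The first says that the regression is valid even though its covariates may include descendants of $v$. It adapts the exponential-moment argument for likelihoods \citep[see][]{zhang2006}.

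\begin{lemma}\label{lem.conf}
With probability at least $1-1/T$, for all $v$ and $t\le N$, we have $\theta_v^*\in\cC_{t,v}$ and
\[
\sum_{i<t}h_{i,v}(\theta_v)\le4\lambda\beta\qquad\text{for all }\theta_v\in\cC_{t,v}.
\]
\end{lemma}

\begin{proof}
Fix $v$, $\theta_v\in\cB_v$ and $x$. Write
\[
p=p_v(x;\theta_v^*)+\eps,\qquad q=p_v(x;\theta_v)+\eps,\qquad F(x)=\ell_v(\xb^\intercal\theta_v,x_v)-\ell_v(\xb^\intercal\theta_v^*,x_v).
\]
In \eqref{eq.loss}, take the denominator $r$ as the variable of integration. Let $\omega(r)$ be the value of $\kappa/(2\mu_v')$ at the corresponding point, so that $\frac1{2\lambda}\le\omega\le\frac12$. Then
\[
F(x)=\int_p^q\frac{\omega(r)}r\sfd r,\qquad\int_p^q\omega(r)\sfd r=\frac\kappa2(2x_v-1)\,\xb^\intercal(\theta_v-\theta_v^*).
\]
The function $y(r)=\exp\int_p^r\omega(r')/r'\sfd r'$ is at most $\sqrt{r/p}$ for $r\ge p$ and at least $\sqrt{r/p}$ for $r\le p$. For either order of $p$ and $q$, it follows that
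\begin{equation}\label{eq.moment}
p\,(e^{F(x)}-1)=\int_p^q\omega(r)\frac{p\,y(r)}r\sfd r\le\int_p^q\omega(r)\sqrt{\frac pr}\sfd r\le\int_p^q\omega(r)\sfd r-\frac{(\sqrt q-\sqrt p)^2}{2\lambda}.
\end{equation}
The last step uses $\int_p^q(1-\sqrt{p/r})\sfd r=(\sqrt q-\sqrt p)^2$ and the fact that this integrand has the sign of $q-p$.

Suppose $v\notin S_{a_t}$. Multiply \eqref{eq.moment} by $R_v^{\theta^*,a_t}(x)$ and sum over $x$. The function $\kappa\xb^\intercal(\theta_v-\theta_v^*)$ is the difference of $\kappa(\xb^\intercal\theta_v-z_v)$ and $\kappa(\xb^\intercal\theta_v^*-z_v)$, and both are admissible at $v$. By Lemma~\ref{lem.mass}(ii), the integral on the right contributes at most $2\eps$. Also, $(p-\eps)(e^F-1)\le p(e^F-1)+\eps$. Therefore
\[
\E\big[e^{F(X^t)}\mid\text{past},a_t\big]\le1+4\eps-\frac{h_{t,v}(\theta_v)}{2\lambda}.
\]
So $\exp(A_t(\theta_v)-4\eps t)$ is a supermartingale starting at one, where
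\[
A_t(\theta_v)=H_{t,v}(\theta_v)-H_{t,v}(\theta_v^*)+\frac1{2\lambda}\sum_{i\le t}h_{i,v}(\theta_v).
\]

Each round's contribution to $A_t$ is Lipschitz in the $\ell_1$ norm, with constant at most $\kappa/(2\eps)+\kappa\sqrt{2/\eps}\le2\kappa/\eps$. The set $\cB_v$ has an $\ell_1$ net of radius $\eps/(2\kappa N)$ and size at most $(13N/\eps)^n$. Apply Ville's inequality and a union bound over the nets of all nodes. With probability at least $1-1/T$, we obtain $A_t(\theta_v)\le\beta$ for all $v$, $t\le N$ and $\theta_v\in\cB_v$.

On this event, $H_{t,v}(\theta_v^*)\ge\max_{\cB_v}H_{t,v}-\beta$, so $\theta_v^*$ is never removed. Every $\theta_v\in\cC_{t+1,v}$ then satisfies $H_{t,v}(\theta_v)\ge H_{t,v}(\theta_v^*)-\beta$. Together with $A_t(\theta_v)\le\beta$, this gives the claim.
\end{proof}

Let $\overline p_{t,v}(x)$ and $\underline p_{t,v}(x)$ be the maximum and minimum of $p_v(x;\theta_v)$ over $\cC_{t,v}$. Each is found by optimizing a linear function over $\cC_{t,v}$. Define the widths
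\[
d_{t,v}=\frac{(\overline p_{t,v}-\underline p_{t,v})^2}{\overline p_{t,v}}\in[0,1],\qquad b_t(\theta,a)=\sum_{v\notin S_a}\sum_xR_v^{\theta,a}(x)\,d_{t,v}(x),
\]
and let $\cC_t=\prod_v\cC_{t,v}$. The ratio $(\overline p-\underline p)^2/\overline p$ increases when the interval $[\underline p,\overline p]$ is enlarged. Since $p+|q-p|\ge\max\{p,q\}$, it follows that
\begin{equation}\label{eq.phib}
\Phi_a(\theta,\theta')\le b_t(\theta,a)\qquad\text{for all }\theta,\theta'\in\cC_t.
\end{equation}

The next lemma is an elliptical potential argument \citep{abbasi2011} with variance weights, in the spirit of \citet{zhou2021}.

\begin{lemma}\label{lem.potential}
On the event of Lemma~\ref{lem.conf}, $\sum_{t=1}^Nb_t(\theta^*,a_t)=O(\lambda^3n^3\iota^2)$.
\end{lemma}

\begin{proof}
Fix $v$ and consider only the rounds with $v\notin S_{a_t}$. Put
\[
W_t=\kappa^2\sum_x\frac{R_v^{\theta^*,a_t}(x)}{\overline p_{t,v}(x)+\eps}\,\xb\xb^\intercal,\qquad V_t=\kappa^2I+\sum_{i<t}W_i.
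\]
Let $\theta_v\in\cC_{t,v}$ and $\delta=\theta_v-\theta_v^*$, and write $p=p_v(x;\theta_v^*)$ and $q=p_v(x;\theta_v)$. For $i<t$, nestedness gives $\overline p_{i,v}(x)\ge\max\{p,q\}$. Hence
\[
\frac{\kappa^2(\xb^\intercal\delta)^2}{\overline p_{i,v}(x)+\eps}\le\frac{(q-p)^2}{\max\{p,q\}+\eps}\le4\big(\sqrt{q+\eps}-\sqrt{p+\eps}\big)^2.
\]
So $\delta^\intercal W_i\delta\le4h_{i,v}(\theta_v)$, and Lemma~\ref{lem.conf} gives $\delta^\intercal V_t\delta\le\Gamma:=9+16\lambda\beta$. Consequently,
\[
\big(\overline p_{t,v}(x)-\underline p_{t,v}(x)\big)^2\le4L^2\Gamma\,\xb^\intercal V_t^{-1}\xb.
\]
Replacing the denominator of $d_{t,v}$ by $\overline p_{t,v}+\eps$ lowers $d_{t,v}$ by at most $\eps$. The sum $\sum_xR_v^{\theta^*,a_t}d_{t,v}$ is also at most $2$. Thus
\[
\sum_xR_v^{\theta^*,a_t}(x)\,d_{t,v}(x)\le4\lambda^2\Gamma\min\{1,\tr(V_t^{-1}W_t)\}+2\eps.
\]
For positive semidefinite $A$, we have $\min\{1,\tr A\}\le2\log\det(I+A)$. Moreover, $\tr W_t\le2n\kappa^2/\eps$. Telescoping the determinants gives
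\[
\sum_t\min\{1,\tr(V_t^{-1}W_t)\}\le2\log\det(V_{N+1}/\kappa^2)\le2n\log(1+2N/\eps)=O(n\iota).
\]
Summing over $v$, with $\Gamma=O(\lambda n\iota)$ and $\eps N\le2n$, proves the lemma.
\end{proof}

We now specify the actions. As in reward-free exploration \citep{jin2020}, they are chosen for their uncertainty alone. Let $d_{t,v}^0$ and $d_{t,v}^1$ be the function $d_{t,v}$ with $x_v$ set to $0$ and to $1$. Define
\[
e_t(\theta,a)=\sum_xP^{\theta,a}(x)\sum_{v\notin S_a}\big(d_{t,v}^0(x)+d_{t,v}^1(x)\big).
\]
In round $t$, take any $\hat\theta_t\in\cC_t$. Use Lemma~\ref{lem.mass}(iii) to compute, for each $a\in\cA$, a number $\tilde e_t(a)$ within $4n\eps$ of $e_t(\hat\theta_t,a)$. Play an action $a_t$ maximizing $\tilde e_t$. At the end, let $\tau$ minimize $\tilde e_t(a_t)$ over $t\le N$, and output $\hat\theta=\hat\theta_\tau$. We choose the simulation sizes so that all estimates in Steps 2 and 3 have the stated accuracy with probability at least $1-1/T$, and we work on that event.

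\begin{lemma}\label{lem.uniform}
On the event of Lemma~\ref{lem.conf}, $\Phi_a(\hat\theta,\theta^*)=O(\lambda^3n^4\iota^2\eps)$ for every $a\in\cA$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq.be}
|b_t(\theta,a)-e_t(\theta,a)|\le20n\eps\qquad\text{for all }\theta\in\cB.
\end{equation}
Fix $v\notin S_a$ and put $f=\mu_v(\xb^\intercal\theta_v)$. Checking both values of $x_v$ gives
\[
d_{t,v}-p_v(x;\theta_v)\,(d_{t,v}^0+d_{t,v}^1)=(2x_v-1)k,\qquad\text{where }k=(1-f)\,d_{t,v}^1-f\,d_{t,v}^0.
\]
The maximum and minimum of $\mu_v(\xb^\intercal\theta_v')$ over $\theta_v'\in\cC_{t,v}$ are admissible at $v$. The partial derivatives of $(\overline p-\underline p)^2/\overline p$ have absolute values at most $1$ and $2$. So when the coordinates $u\prec v$ are held fixed, $d_{t,v}^0$ and $d_{t,v}^1$ vary by at most $3\xi$, and $k$ varies by at most $5\xi$. Since $|k|\le1$, the function $(k+1)/5$ is admissible at $v$. Apply Lemma~\ref{lem.mass}(ii) to this function and to the constant $1/5$. This gives $|\sum_xR_v^{\theta,a}(2x_v-1)k|\le20\eps$, and summing over $v$ proves \eqref{eq.be}.

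The inner sum in the definition of $e_t$ lies in $[0,2n]$. Hence
\[
e_t(\hat\theta_t,a)\le2e_t(\theta^*,a)+2n\big\|(P^{\hat\theta_t,a}-2P^{\theta^*,a})_+\big\|_1=O\big(n^2(b_t(\theta^*,a)+\eps)\big),
\]
where we used Lemma~\ref{lem.expand} for the pair $(\theta^*,\hat\theta_t)$, then \eqref{eq.phib} and \eqref{eq.be}. For every $a\in\cA$, the choices of $a_\tau$ and $\tau$ now give
\[
\Phi_a(\hat\theta,\theta^*)\le b_\tau(\hat\theta_\tau,a)\le\tilde e_\tau(a_\tau)+24n\eps\le\frac1N\sum_{t=1}^Ne_t(\hat\theta_t,a_t)+28n\eps
=O\Big(\frac{n^2}N\sum_{t=1}^Nb_t(\theta^*,a_t)+n^2\eps\Big).
\]
Lemma~\ref{lem.potential} and $N\ge n/\eps$ finish the proof.
\end{proof}

\subsection*{Step 3: A linear bandit}

For each action $a$, define $g_{a,0}=\sum_xx_nP^{\hat\theta,a}(x)$ and
\[
g_{a,v}=\sum_xx_n\,R_v^{\hat\theta,a}(x)\,(2x_v-1)\,\mu_v'(\xb^\intercal\hat\theta_v)\,\xb\in\R^n\qquad(v\notin S_a),
\]
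with $g_{a,v}=0$ for $v\in S_a$. By Lemma~\ref{lem.mass}(iii), we can compute $g_{a,0}$ within $2\eps$ and every other coordinate within $4L\eps$. Let $\tilde g_a\in\R^{n^2+1}$ collect these estimates.

\begin{lemma}\label{lem.linear}
On the event of Lemma~\ref{lem.conf}, the vector $\vartheta=(1,\theta^*-\hat\theta)$ satisfies
\[
\max_{a\in\cA}|\sigma(a)-\tilde g_a^\intercal\vartheta|=O(\lambda^4n^5\iota^2\eps^{s/2}).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem.expand} to the pair $(\hat\theta,\theta^*)$, and write $\Phi=\Phi_a(\hat\theta,\theta^*)$. Since $\sigma(a)=\sum_xx_nQ(x)$,
\[
\Big|\sigma(a)-g_{a,0}-\sum_{v\notin S_a}\sum_xx_nR_v\Delta_v\Big|\le8n\Phi+4n\eps.
\]
Put $\delta_v=\theta_v^*-\hat\theta_v$. For $v\notin S_a$, Assumptions~\ref{asm.1} and~\ref{asm.2} give
\[
\big|\Delta_v-(2x_v-1)\mu_v'(\xb^\intercal\hat\theta_v)\,\xb^\intercal\delta_v\big|\le M|\xb^\intercal\delta_v|^s\le\lambda|\Delta_v|^s.
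\]
We have $\sum_{v,x}R_v\le4n$ and $\sum_{v,x}R_v\Delta_v^2\le2\Phi$. By H\"older's inequality, $\sum_{v,x}R_v|\Delta_v|^s\le4n\Phi^{s/2}$. The simulation errors contribute $O(n\lambda\eps)$, because $\|\delta_v\|_1\le3/\kappa$. The total error is $O(n\Phi+n\lambda\Phi^{s/2}+n\lambda\eps)$, and Lemma~\ref{lem.uniform} gives the claim.
\end{proof}

In the remaining rounds, we run the phased elimination algorithm of \citet[Section 5]{lattimore2020} on the features $\tilde g_a$. Its guarantee is as follows. Suppose that finitely many arms have known features in $\R^d$, means in $[0,1]$ and $1$-subgaussian noise. Suppose also that the means are uniformly within $\epsilon_0$ of some linear function of the features. Then the expected regret over $T$ rounds is
\begin{equation}\label{eq.lsw}
O\big(\sqrt{dT\log(|\cA|T)}+\epsilon_0\sqrt d\,T\log T\big).
\end{equation}
That algorithm does not need to know $\epsilon_0$, and it runs in time polynomial in $d$, $T$ and $|\cA|$.

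For comparison, we record what the same estimator gives when the graph is known.

\begin{proposition}\label{prop.known}
If a topological order is known, regret $O((L/\kappa)^{3/2}n^2\sqrt T\log(nT))$ is attainable for every action set under Assumption~\ref{asm.1} alone.
\end{proposition}

\begin{proof}
We may assume $T\ge n$. Skip the plays in Step 1, let $\prec$ be the known order, and take $\eps=n/T$, so that $N=T$. Lemmas~\ref{lem.conf} and~\ref{lem.potential} do not use Assumption~\ref{asm.2}, so they hold with $\lambda=L/\kappa$. Every $\theta\in\cB$ is now a BGLM with the known order. In round $t$, choose $(a_t,\theta_t)\in\cA\times\cC_t$ with the largest expected reward.

Couple the models $\theta_t$ and $\theta^*$ along the common order, and sum over the first node at which they disagree. On the event of Lemma~\ref{lem.conf}, the regret of round $t$ is at most
\[
\sum_{v\notin S_{a_t}}\sum_xP^{\theta^*,a_t}(x)\big(\overline p_{t,v}(x)-\underline p_{t,v}(x)\big)\le\sqrt{n\,b_t(\theta^*,a_t)}.
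\]
This uses Cauchy--Schwarz, $P\le R_v$ and $(\overline p_{t,v}-\underline p_{t,v})^2\le d_{t,v}$. Sum over $t$ and apply Cauchy--Schwarz and Lemma~\ref{lem.potential}.
\end{proof}

Lemmas~\ref{lem.box}--\ref{lem.linear} and Theorem~\ref{thm.lower} together give our main result.

\begin{theorem}[Main Theorem]\label{thm.main}
Let $s\in[1,2]$. Consider any BGLM with an unknown graph that satisfies Assumptions~\ref{asm.1} and~\ref{asm.2}, and any action set containing the atomic interventions. With $\eps=T^{-2/(2+s)}$, the algorithm above has regret
\[
R(T)=O\big(\lambda^4n^6\,T^{2/(2+s)}\log^3(nT)\big).
\]
In particular, $R(T)=\tilde O(\lambda^4n^6\sqrt T)$ for links with a bounded second derivative. The algorithm takes $\mathrm{poly}(n,T,|\cA|)$ computational steps.\footnote{We count an evaluation of $\mu_v$, $\mu_v'$ or $\ell_v$, and the solution of one convex program over $\cC_{t,v}\subset\R^n$, as one step. We do not track numerical precision.}

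Conversely, let $\gamma<2/(2+s)$ and $C>0$. No algorithm satisfies $R(T)\le Cn^CT^\gamma$ for all $n$, $K$ and $T$ on all such models with $\lambda\le2$ and $\cA=\cA_K$.
\end{theorem}

\begin{proof}
The events of Lemmas~\ref{lem.box} and~\ref{lem.conf} and the simulation event fail with total probability at most $3/T$, which costs at most $3$. Steps 1 and 2 last $O(\lambda^2n^5\iota/\eps)$ rounds, and the algorithm stops if the horizon ends during them. For Step 3, condition on the earlier data and the features. Apply \eqref{eq.lsw} with $d=n^2+1$, $|\cA|\le3^n$ and the error bound of Lemma~\ref{lem.linear}. This gives
\[
R(T)=O\big(\lambda^2n^5\iota/\eps+\sqrt{n^3\iota T}+\lambda^4n^6\iota^3\,T\eps^{s/2}\big).
\]
Our choice of $\eps$ makes $1/\eps=T\eps^{s/2}=T^{2/(2+s)}\ge\sqrt T$, which proves the upper bound. The algorithm uses $O(|\cA|(T+n^2))$ estimates from Lemma~\ref{lem.mass}(iii). Each simulated sample requires $O(n)$ convex programs, so the number of steps is polynomial.

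For the converse, first let $s>1$. Fix $K\ge5$ with $K(\frac2{2+s}-\gamma)>C+1$. Take $T=\binom mK=\Theta_K(n^K)$ and let $m\to\infty$. Theorem~\ref{thm.lower}(a) then gives regret at least $c_KT^{2/(2+s)}/n$, which exceeds $Cn^CT^\gamma$. For $s=1$, apply this argument with some $s'\in(1,2]$ such that $\gamma<2/(2+s')$. The links in that example also satisfy Assumption~\ref{asm.2} with $s=1$ and $M=\frac12$.
\end{proof}

\section{Conclusion}

Generalized linear causal bandits admit $\sqrt T$ regret with an unknown graph, without a weight gap or a non-degeneracy condition. The cost of the unknown graph depends on the smoothness of the links. The optimal exponent moves from $1/2$ at $s=2$ to $2/3$ at $s=1$, although smoothness is unnecessary when the graph is known. Neither the atomic interventions nor the absence of hidden variables can be dropped from the $\sqrt T$ bound.

We have not determined the optimal power of $n$. Our factor $n^6$ is larger than the factor $n^{3/2}$ that \citet{feng2023} obtain once $T$ is large enough to orient every edge. It also remains open whether the result extends to weights of both signs, for which Lemma~\ref{lem.box} would need a replacement.

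\end{document}
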